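# How Often Must the Policy Change Within an Episode? Rerouting Budgets in Online MDPs with Real-Time Improving Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for online episodic MDPs with real-time improving predictions may change their policy in the middle of every episode. We ask how much of this freedom is needed, assuming known transitions and error bounds, full-information feedback, and an oblivious environment. Suppose the learner may leave its initial plan in only $B$ of $T$ episodes. On every layered MDP, this raises the minimax regret by at most $O(\sqrt T e^{-cB^2/T})$, with constants depending only on the size of the MDP. Hence $O(\sqrt{T\ln T})$ departures recover the unrestricted minimax regret up to an additive $1/T$. This general bound is an existence result. For a single choice among $N$ routes, we give an efficient algorithm, and a lower bound showing that the exponent has order $B^2/(T\ln N)$ when $B$ and $\ln N$ are at most a constant fraction of $T$. For two routes, an exact second prediction and $\sqrt T\ll B\ll T$, the optimal constant is $c=\pi^2/2$.

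## 1 Introduction

We consider the model of *Learning with Real-Time Improving Predictions in Online MDPs* (Anonymous), called the source paper below. A learner crosses a layered MDP in each of $T$ episodes. At every layer it receives a new prediction of the remaining costs, at least as accurate as the previous one. The source paper argues that using such predictions calls for continual policy updates during an episode, and its algorithm, DOOMD, makes these updates throughout.

Take a commuter who announces a route before leaving home and sees a better traffic forecast on reaching a fork. Changing the route may save time, but it upsets whatever was arranged around the announcement. If only a few changes are allowed, the commuter must decide whether today's saving deserves one, without knowing whether much larger savings lie ahead. How many changes secure the full benefit of the better forecast? How much is lost with fewer?

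The closest earlier result concerns a learner who may ask for the best action in $B$ rounds, each time before seeing that round's costs. With two actions, its minimax regret has order $\min\{\sqrt T,T/B\}$ (M. Russo et al., 2024). Our learner sees each prediction before deciding whether to act on it, and the decay in $B$ becomes Gaussian.

**Contribution.** We assume known transitions and error bounds, full-information feedback, and an oblivious environment.

1. On every layered MDP, the minimax regret with budget $B$ approaches the unrestricted minimax regret at a Gaussian rate in $B/\sqrt T$ (Theorem 5.5). No constant factor is lost. Every worst-case guarantee in this model therefore survives, up to a vanishing term, with $O(\sqrt{T\ln T})$ changes. The resulting learner need not be efficient.
2. For a fork with $N$ routes, a simple threshold rule attains Gaussian decay (Theorem 5.1). A lower bound shows that its exponent has the right order when $B\le T/23$ and $\log_2N\le T/2$ (Theorem 5.6).
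3. For two routes and $\sqrt T\ll B\ll T$, we find the exact exponent (Theorem 5.8). Suppose the prediction error falls by a factor $\rho$ with $1\ll\ln\rho\ll T$. Then $(\sqrt2/\pi+o(1))\sqrt{T\ln\rho}$ changes are necessary and sufficient for DOOMD's guarantee. DOOMD itself can need $\Omega(\min\{T,\rho\sqrt T\})$.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the budget. Section 4 describes two learners, Section 5 gives the upper and lower bounds, and Section 6 concludes. Proofs are in the appendix.

**Notations.** We write $z_+=\max\{z,0\}$. The symbol $\pi$ always denotes the constant, and error bounds carry subscripts.

## 2 Related Works

### 2.1 Online learning in MDPs

Online MDPs are usually solved with a learner at each state (Even-Dar et al., 2009) or by optimizing over occupancy measures (Zimin & Neu, 2013). DOOMD combines the first approach with optimistic mirror descent (Rakhlin & Sridharan, 2013). Merlis (2024) studies lookahead in stochastic environments.

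Musavi et al. (2026) schedule a limited number of replanning steps under drifting dynamics, and Cheng et al. (2026) bound the loss from reusing a cached plan. Both give upper bounds on dynamic regret. Altschuler & Talwar (2018) determine the price of limiting switches *between* rounds, which are free in our model.

### 2.2 Limited use of predictions

Bhaskara et al. (2021) show that about $\sqrt T$ hints give logarithmic regret over the Euclidean ball. On our fork with an exact second prediction, the query algorithm of M. Russo et al. (2024) respects budget $B$ and has regret at most $T\ln N/B$. This is the best earlier bound we know for that problem. Theorem 5.1 improves it by a factor $O(e^{-B^2/(60T\ln N)})$. Their lower bound does not apply here, because their queries precede the costs. We share their idea of using the gains from a few rounds to pay for the second-order term of exponential weights.

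### 2.3 Posterior martingales

Several of our tools are established:

- The passage from priors to worst-case regret follows Bubeck et al. (2015) and Lattimore & Szepesvári (2019).
- Playing the posterior of the best action appears in D. Russo & Van Roy (2016) and Gravin et al. (2016).
- Mertens & Zamir (1977) studied the expected variation of a bounded martingale, and Neyman (2013) bounded it through entropy. We need tail bounds for a related quantity.
- Coupling two distributions to avoid switches is used by Geulen et al. (2010).
- The exact exponent uses the classical sine eigenfunction of a random walk killed at the ends of an interval.

## 3 Model

### 3.1 Online MDP with a rerouting budget

The finite state space has layers $\mathcal X^0=\{x^0\},\dots,\mathcal X^L$. Transitions lead from each layer to the next, are known, and may be stochastic. Let $\mathcal U^l$ be the set of state-action pairs on layer $l<L$. Let $N\ge2$ bound every $|\mathcal U^l|$, and put $\Lambda=\ln N$.

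Episode $t$ has costs $c_t(u)\in[0,1]$. Before acting on layer $l$, the learner receives predictions $M_t^l(u)\in[0,1]$ for all pairs on layers $l,\dots,L-1$. They satisfy
$$|M_t^l(u)-c_t(u)|\le\epsilon_l,\qquad \tfrac12\ge\epsilon_0\ge\dots\ge\epsilon_{L-1}\ge0,\qquad \epsilon_0>0 .$$
The cap of $1/2$ loses nothing, since the constant prediction $1/2$ attains it. The bounds $\epsilon_l$ are known, and $J\le L$ denotes the number of distinct values among them. The vector $c_t$ is revealed after the episode. An *instance* is a sequence of such predictions and costs, fixed in advance.

**Budget.** After seeing $M_t^0$, the learner announces a *plan*, which is a deterministic policy and may be drawn at random. The episode is *rerouted* if the learner takes an unplanned action at one or more visited states. A learner has *budget* $B\in\{0,\dots,T\}$ if it never reroutes more than $B$ episodes.

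A learner that fixes a randomized policy for each episode has budget $0$, because it can draw its actions beforehand. Budget $T$ is the model of the source paper.

### 3.2 Occupancy measures and regret

Let $K$ be the polytope of occupancy measures. Each $q\in K$ is a probability distribution on every $\mathcal U^l$. It is induced by the policy $q(a|x)=q(x,a)/q(x)$, where $q(x)=\sum_aq(x,a)$ and the policy is uniform if $q(x)=0$.

If the learner's visit probabilities in episode $t$ form $q_t\in K$, its regret is $\max_{q\in K}\sum_t\langle q_t-q,c_t\rangle$. We write $\mathbf R_T(B)$ for the minimax regret among learners with budget $B$. All our lower bounds also hold if the budget is imposed only in expectation on each instance.

## 4 Algorithm

### 4.1 An illustrative example

The *$N$-fork* has $L=2$. The first move is forced, so we ignore its cost. The second move selects one of $N$ routes. The learner thus plans with error $\epsilon_0$ and acts with error $\epsilon_1$. Here DOOMD reduces to optimistic exponential weights, which shows that
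$$\mathbf R_T(T)\le\epsilon_1\sqrt{2T\Lambda}\tag{1}$$
using the rate $\eta=\epsilon_1^{-1}\sqrt{2\Lambda/T}$ (Rakhlin & Sridharan, 2013; source paper, Theorem 5.6).

**A moving threshold.** Algorithm 1 reroutes only when the saving is certain to exceed a threshold. The threshold rises after a reroute and falls slowly otherwise. It also sets the temperature of exponential weights, so each saving pays for greater stability later. Write $C_t=c_1+\dots+c_t$.

> **Algorithm 1: Threshold rerouting**
>
> Set $\theta=B/(6T)$, $s_0=4\epsilon_1\sqrt{T/\Lambda}$ and $h_1=4\epsilon_0e^{-B^2/(60T\Lambda)}$. In episode $t$:
>
> 1. Put $s_t=s_0+h_t/\theta$. Draw a route $i$ with probability proportional to $e^{-C_{t-1}(i)/s_t}$.
> 2. If $M_t^0(i)>\min M_t^0+2\epsilon_0$, announce a minimizer $j$ of $M_t^0$. Otherwise announce $j=i$.
> 3. If $M_t^1(j)>\min M_t^1+6\epsilon_1+h_t$, reroute to a minimizer of $M_t^1$ and set $h_{t+1}=h_t(1+\frac{\theta}{4\Lambda})$. Otherwise take $j$ and set $h_{t+1}=h_t(1-\frac{\theta^2}{2\Lambda})$.

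### 4.2 General cases

For an arbitrary MDP, we match $\mathbf R_T(T)$ without computing it. It is enough to play against a known prior.

**Lemma 4.1.** *Suppose that for every finitely supported prior on instances, some learner with budget $B$ has average regret at most $r$. Then $\mathbf R_T(B)\le r$.*

**Posterior.** Fix such a prior, and let $q^*\in K$ be optimal in hindsight. For $l<L$, let $\mathcal F_{t,l}$ be generated by the predictions and costs shown up to and including $M_t^l$. Let $\mathcal F_{t,L}$ also include $c_t$. Define the martingale
$$Y_{t,l}=\mathbb E[q^*\mid\mathcal F_{t,l}]\in K .$$
Within episode $t$ we condition on an atom of $\mathcal F_{t,0}$. We write $\mathbb E_t$ for the conditional expectation and put $\|z\|=\mathbb E_t\|z\|_1$.

**Tracking.** The learner cannot simply play the latest posterior, because its earlier moves are irrevocable. We therefore define two sets:

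- $\mathcal Q_t$ contains the $K$-valued random vectors whose layer-$k$ coordinates are $\mathcal F_{t,k}$-measurable for every $k$.
- $\mathcal C_t$ contains all $\mathcal F_{t,L}$-measurable cost vectors that admit an $\mathcal F_{t,l}$-measurable prediction with error at most $\epsilon_l$ on every layer $l$.

The true cost $c_t$ is one member of $\mathcal C_t$. Set
$$v_t=\min_{q\in\mathcal Q_t}\ \max_{c\in\mathcal C_t}\ \mathbb E_t\langle q-Y_{t,L},c\rangle .\tag{2}$$

> **Algorithm 2: Posterior tracking**
>
> In episode $t$:
>
> 1. Put $p=Y_{t,0}$. Draw the planned action at each state $x$ independently from $p(\cdot|x)$.
> 2. If the budget is exhausted, follow the plan.
> 3. Otherwise let $q$ be a minimizer in (2) with the smallest $\|q-Y_{t,L}\|$. At state $x$, keep the planned action $a$ with probability $\min\{1,q(a|x)/p(a|x)\}$. If it is dropped, draw an action with probability proportional to $(q(\cdot|x)-p(\cdot|x))_+$.

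## 5 Regret Analysis

### 5.1 Upper bounds

**Theorem 5.1.** *On the $N$-fork with $\Lambda\le T$ and $1\le B\le T$, Algorithm 1 has budget $B$ and regret at most*
$$16\epsilon_1\sqrt{T\Lambda}+48\epsilon_0\frac{T\Lambda}{B}\exp\Big(-\frac{B^2}{60T\Lambda}\Big).$$

**The cost of tracking.** To analyze Algorithm 2, we first evaluate the maximum in (2). Let $0=l_0<\dots<l_{J-1}$ be the layers on which a new error bound first applies, and let $l_J=L$. Put $e_j=\epsilon_{l_j}$ for $0\le j<J$, with $e_{-1}=1/2$ and $e_J=0$. Let $\alpha_j=e_{j-1}-e_j$.

For an $\mathcal F_{t,L}$-measurable vector $z$, let $\Pi_jz$ replace the coordinates on layers $k\ge l_j$ by their conditional expectations given $\mathcal F_{t,l_j}$. The other coordinates are unchanged. Then $\Pi_0=\mathbb E_t$, $\Pi_J$ is the identity, and $\Pi_i\Pi_j=\Pi_{\min(i,j)}$.

**Proposition 5.2.** *The set $\mathcal C_t$ is compact and convex. For every $q\in\mathcal Q_t$,*
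$$\max_{c\in\mathcal C_t}\mathbb E_t\langle q-Y_{t,L},c\rangle=\sum_{j=0}^J\alpha_j\|\Pi_j(q-Y_{t,L})\| .\tag{3}$$

Guarding against all of $\mathcal C_t$ loses nothing in the worst case, because the hardest members of these sets themselves form valid instances.

**Lemma 5.3.** *For every finitely supported prior, $\mathbb E\sum_tv_t\le\mathbf R_T(T)$.*

**The movement of the tracker.** Late deviations carry little weight in (3) when late predictions are accurate. An optimal tracker might therefore be expected to make large late corrections. The next lemma, the main step of the argument, shows that it need not, however small the weights are.

**Lemma 5.4.** *Some minimizer $q$ in (2) satisfies*
$$\|q-Y_{t,L}\|\le\gamma_t:=\sum_{j=1}^J\|Y_{t,l_j}-Y_{t,l_{j-1}}\| .$$

Reroutes can thus be charged to the movement of the posterior, which entropy controls.

**Theorem 5.5.** *For every MDP and error bounds as in Section 3, and every $0\le B\le T$,*
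$$\mathbf R_T(T)\le\mathbf R_T(B)\le\mathbf R_T(T)+3\epsilon_0L\sqrt{T\Lambda}\,\exp\Big(-\frac{B^2}{36JL^2T\Lambda}\Big).$$

For a fixed MDP, a budget of $O(\sqrt{T\ln T})$ makes the last term at most $1/T$, uniformly over the error bounds.

### 5.2 Lower bounds

**Rising stakes.** An environment can double the size of the cost differences from phase to phase. Since it may stop after any phase, the learner has to spend reroutes on all of them.

**Theorem 5.6.** *On the $N$-fork, let $d=\lfloor\log_2N\rfloor\le T/2$ and $B\le T/23$. Then*
$$\mathbf R_T(B)\ge\sqrt{dT}\,\max\Big\{\frac{\epsilon_1}{2},\ \frac{\epsilon_0}{8}\,2^{-256B^2/(dT)}\Big\}.$$

Together with Theorem 5.5 and (1), this shows that in the stated range the minimax regret of the fork has order
$$\sqrt{T\ln N}\,\Big(\epsilon_1+\epsilon_0\,e^{-\Theta(B^2/(T\ln N))}\Big),$$
with universal constants. Taking $\epsilon_1=0$ shows that the Gaussian decay in Theorem 5.5 is optimal, and that the factor $\Lambda$ in its exponent is necessary.

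**Episode length.** The factor $L^2$ in that exponent also cannot be replaced by $o(L^2)$.

**Proposition 5.7.** *For every $L\ge10^4$ there is an MDP with $N=4$, and error bounds with $J=2$, such that whenever $T\ge(51L)^2$ and $B\le5\cdot10^{-6}L\sqrt T$,*
$$\mathbf R_T(T)\le0.05L\sqrt T\qquad\text{and}\qquad\mathbf R_T(B)\ge0.25L\sqrt T .$$

### 5.3 The exact exponent for two routes

**Theorem 5.8.** *On the $2$-fork, let $B/\sqrt T\to\infty$ and $B/T\to0$. Uniformly in $\epsilon_0$ and $\epsilon_1$,*
$$\epsilon_0\sqrt T\,e^{-(\pi^2/2+o(1))B^2/T}\ \le\ \mathbf R_T(B)\ \le\ \epsilon_1\sqrt T+\epsilon_0\sqrt T\,e^{-(\pi^2/2-o(1))B^2/T}.$$

The constant has a simple origin. To exhaust the budget, the posterior should move by about $B/T$ in each episode while staying inside $(0,1)$. A random walk with this step size survives $T$ steps with probability roughly $e^{-\pi^2B^2/(2T)}$.

**Corollary 5.9.** *Consider the $2$-fork as $T\to\infty$.*

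*(a) Let $\rho=\epsilon_0/\epsilon_1\to\infty$ with $\ln\rho=o(T)$. The smallest budget that attains the bound (1) is $(\sqrt2/\pi+o(1))\sqrt{T\ln\rho}$.*

*(b) Let $\epsilon_1=0$ and fix $\epsilon_0$. The smallest budget that attains regret at most $1$ is $(1/\pi+o(1))\sqrt{T\ln T}$.*

**Comparison.** In case (b), the bound of M. Russo et al. (2024) requires a budget linear in $T$. In case (a), DOOMD's dependence on $\rho$ is linear until the count reaches order $T$.

**Proposition 5.10.** *Run DOOMD on the $2$-fork with uniform initial weights and rate $\eta$. However its plans are chosen, some instance causes at least $\frac12\lfloor T/2\rfloor\tanh(\eta\epsilon_0)$ reroutes in expectation. At the rate used in (1), this is $\Omega(\min\{T,\rho\sqrt T\})$.*

## 6 Conclusion

On any fixed MDP in this model, the worst-case benefit of real-time predictions is available, up to a vanishing term, to a learner that follows its initial plan in all but $O(\sqrt{T\ln T})$ episodes. Two routes already require this many.

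Three questions remain open. We have an efficient learner only for the fork. We show that $L^2$ and $\ln N$ are each needed in the exponent of Theorem 5.5, but not that their product or the factor $J$ is. Finally, our results do not cover unknown error bounds or bandit feedback.

## References

Anonymous. Learning with real-time improving predictions in online MDPs. Manuscript under double-blind review.

J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Logarithmic regret from sublinear hints. *NeurIPS*, 2021.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

Y. Cheng et al. AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. arXiv:2606.23079, 2026.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

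Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

N. Gravin, Y. Peres, and B. Sivan. Towards optimal algorithms for prediction with expert advice. *SODA*, 2016.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

N. Merlis. Reinforcement learning with lookahead information. arXiv:2406.02258, 2024.

J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 1977.

N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, and M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.

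A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 2013.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

M. Russo et al. Online learning with sublinear best-action queries. arXiv:2407.16355, 2024.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## Appendix. Proofs

In the lower bounds, $\xi_1,\xi_2,\dots$ are independent uniform signs. We use $\mathbb E|\xi_1+\dots+\xi_m|\ge\sqrt{m/2}$ (Szarek, 1976). We write $R$ for the worst-case regret of a given learner, which is at least its average regret on any random instance.

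### Proof for Theorem 5.1

Fix an episode. Write $r(i)=c_t(i)-\min c_t$, and let $a$ be the route taken. Step 2 ensures $r(j)\le\min\{r(i),4\epsilon_0\}$. The gap $M_t^1(j)-\min M_t^1$ is within $2\epsilon_1$ of $r(j)$. Hence:

- After a reroute, $r(j)>h_t+4\epsilon_1$ and $r(a)\le2\epsilon_1$.
- Otherwise, $r(a)=r(j)\le h_t+8\epsilon_1$.

**Budget.** A reroute requires $h_t<4\epsilon_0$. Since $\theta\le1/6$ and $\Lambda\ge\ln2$, at any time after $B$ reroutes we have
$$\ln\frac{h_t}{h_1}\ge B\ln\Big(1+\frac\theta{4\Lambda}\Big)+T\ln\Big(1-\frac{\theta^2}{2\Lambda}\Big)\ge\frac{B\theta}{5\Lambda}-\frac{3T\theta^2}{5\Lambda}=\frac{B^2}{60T\Lambda}.$$
Then $h_t\ge4\epsilon_0$, so no further reroute occurs.

**Regret.** Let $F(C,s)=s\ln(N\sum_ie^{-C(i)/s})$. Its derivative in $s$ is $\Lambda$ plus the entropy of the exponential weights, and so lies in $[\Lambda,2\Lambda]$. Let $\phi(r)=s_t(1-e^{-r/s_t})$. This function is increasing and satisfies $\phi(r)\ge r-r^2/(2s_t)$ for $r\ge0$. We claim that
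$$r(a)+F(C_t,s_{t+1})-F(C_t,s_t)\le\phi(r(i))+8\epsilon_1\sqrt{\Lambda/T}.\tag{4}$$

After a reroute, the temperature rises by $h_t/(4\Lambda)$, so $F$ rises by at most $h_t/2$. As $h_t+4\epsilon_1\le s_t$, we have $\phi(r(i))\ge\phi(h_t+4\epsilon_1)\ge h_t/2+2\epsilon_1$. This gives (4).

Otherwise the temperature falls by $\theta h_t/(2\Lambda)$, so $F$ falls by at least $\theta h_t/2$. By Cauchy–Schwarz,
$$r(a)-\phi(r(i))\le\frac{(h_t+8\epsilon_1)^2}{2(h_t/\theta+s_0)}\le\frac{\theta h_t}2+8\epsilon_1\sqrt{\Lambda/T},$$
which again gives (4).

Next, $\ln x\le x-1$ yields
$$F(C_t,s_t)-F(C_{t-1},s_t)\le-\min c_t-\mathbb E_i\,\phi(r(i)),$$
where $\mathbb E_i$ averages over the draw in step 1. Add this to (4), take expectations, and sum over $t$. Since $F(C_T,\cdot)\ge-\min C_T$ and $F(0,s_1)=2\Lambda s_1$, the regret is at most $2\Lambda s_1+8\epsilon_1\sqrt{T\Lambda}$. Substituting $s_1$ gives the bound. □

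### Proof for Lemma 4.1

Describe a learner by a distribution over the permitted moves at each history. Once the budget is exhausted, only planned actions are permitted in later episodes. The set of learners is then a product of finite-dimensional simplices, hence compact. The regret on one instance is a polynomial in finitely many coordinates, hence continuous.

Restricted to finitely many instances, the game is finite and has perfect recall. The minimax theorem and Kuhn's theorem give a learner with regret at most $r$ on all of these instances. The closed sets $\{\text{regret on }\omega\le r\}$, indexed by instances $\omega$, thus have the finite intersection property. By compactness they have a common point. □

### Proof for Proposition 5.2

We show that
$$\mathcal C_t=\Big\{\tfrac12\mathbf 1+\sum_{j=0}^J\alpha_j\zeta_j:\ \Pi_j\zeta_j=\zeta_j,\ \|\zeta_j\|_\infty\le1\Big\}.\tag{5}$$
Fix a pair $u$ on layer $k$, and let $i$ be the largest index with $l_i\le k$.

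Suppose $c$ has the form (5). On a layer $l\le k$ with $l_j\le l<l_{j+1}$, predict $\frac12+\sum_{j'\le j}\alpha_{j'}\zeta_{j'}(u)$. This value is $\mathcal F_{t,l}$-measurable, and its error is at most $\sum_{j'>j}\alpha_{j'}=\epsilon_l$. Both it and $c(u)$ lie in $[0,1]$, because $\sum_j\alpha_j=1/2$.

Conversely, let $c\in\mathcal C_t$ have predictions $M^l$. Put $m_{-1}=1/2$. For $0\le j\le i$, let $m_j$ be the point of $[m_{j-1}-\alpha_j,m_{j-1}+\alpha_j]$ nearest to $M^{l_j}(u)$.

By induction, $|m_j-c(u)|\le e_j$. Indeed, $|m_{j-1}-c(u)|\le\alpha_j+e_j$, so the interval above contains a point within $e_j$ of $c(u)$. The point $m_j$ lies between that point and $M^{l_j}(u)$, which is also within $e_j$ of $c(u)$.

Take $\zeta_j(u)=(m_j-m_{j-1})/\alpha_j$ for $j\le i$, and $\zeta_j(u)=(c(u)-m_i)/e_i$ for $j>i$, with $0/0=0$. This proves (5), and hence compactness and convexity.

Finally, $z=q-Y_{t,L}$ satisfies $\langle z,\mathbf 1\rangle=0$ and $\mathbb E_t\langle z,\zeta_j\rangle=\mathbb E_t\langle\Pi_jz,\zeta_j\rangle$. The maximum is attained at $\zeta_j=\operatorname{sign}(\Pi_jz)$, which gives (3). □

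### Proof for Lemma 5.3

The game (2) is bilinear on compact convex sets. So there is $\hat c_t\in\mathcal C_t$ with $\mathbb E_t\langle q-Y_{t,L},\hat c_t\rangle\ge v_t$ for all $q\in\mathcal Q_t$. Choose such costs, with their predictions, on every atom of every $\mathcal F_{t,0}$. This turns the random instance $\omega$ drawn from the prior into another valid instance $\hat\omega$.

Run any learner on $\hat\omega$. Let $q_t\in K$ be its occupancy measure in episode $t$, averaged over its own draws and the transitions. The layer-$k$ coordinates of $q_t$ depend only on the data shown up to that layer, and these data are $\mathcal F_{t,k}$-measurable. Hence $q_t\in\mathcal Q_t$. The original $q^*(\omega)$ is a valid comparator on $\hat\omega$, so
$$R\ge\mathbb E\sum_t\langle q_t-q^*,\hat c_t\rangle=\mathbb E\sum_t\langle q_t-Y_{t,L},\hat c_t\rangle\ge\mathbb E\sum_tv_t .\qquad\square$$

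### Proof for Lemma 5.4

Write $Y=Y_{t,L}$, and assume first that $\alpha_J>0$. Let $q$ minimize the right side of (3). Define
$$f_i=\|\Pi_i(q-Y)\|,\qquad G_i=\sum_{j=1}^i\|\Pi_jY-\Pi_{j-1}Y\|,\qquad A_j=\frac{\sum_{i\ge j}\alpha_i(f_i-G_i)}{\sum_{i\ge j}\alpha_i}.$$

The constant vector $\Pi_0Y$ belongs to $\mathcal Q_t$, and its objective value is at most $\sum_i\alpha_iG_i$. Optimality of $q$ gives $A_0\le0$.

Now fix $j<J$. Since $q\in\mathcal Q_t$, we have $\Pi_jq=\mathbb E[q\mid\mathcal F_{t,l_j}]$. This vector also belongs to $\mathcal Q_t$, because $K$ is convex. Replacing $q$ by $\Pi_jq$ leaves the terms $i\le j$ of (3) unchanged. For $i>j$, it replaces $f_i$ by
$$\|\Pi_jq-\Pi_iY\|\le f_j+G_i-G_j .$$
Optimality therefore gives $A_{j+1}\le f_j-G_j$. Since $A_j$ is a convex combination of $f_j-G_j$ and $A_{j+1}$, it follows that $A_{j+1}\le A_j$.

Hence $A_J\le0$, which says $\|q-Y\|\le G_J$. In each coordinate, $(\Pi_jY)_j$ follows $(Y_{t,l_j})_j$ for a while and then jumps to its final value. The triangle inequality gives $G_J\le\gamma_t$.

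If $\alpha_J=0$, apply this argument with a positive last weight and let that weight tend to zero. By compactness, the minimizers have a limit point. It minimizes (3) and satisfies the same bound. □

### Proof for Theorem 5.5

The first inequality is immediate. For the second, fix a finitely supported prior and run Algorithm 2. Generate all draws and transitions from seeds independent of the instance. Let $\mathcal G_t$ be generated by $\mathcal F_{t,0}$ and the seeds of earlier episodes. Let $I_t$ indicate a reroute in episode $t$, and put $n=\sum_tI_t$. Let $Z_t$ indicate that the budget is exhausted before episode $t$. Then $Z_t$ is $\mathcal G_t$-measurable and nondecreasing in $t$.

**Coupling.** Suppose $Z_t=0$, and condition on $\mathcal G_t$ and the instance. The planned action at $x$ is independent of whether $x$ is reached. So the action taken there has law $q(\cdot|x)$, and the occupancy measure is $q$. A union bound shows that the probability of a reroute is at most
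$$\frac12\sum_xq(x)\|q(\cdot|x)-p(\cdot|x)\|_1\le\frac12\sum_x\Big(\sum_a|q(x,a)-p(x,a)|+|q(x)-p(x)|\Big)\le\|q-p\|_1 .$$
Lemma 5.4 and $\|Y_{t,L}-p\|\le\gamma_t$ give $\mathbb E[I_t\mid\mathcal G_t]\le2\gamma_t$. This also holds when $Z_t=1$.

**Entropy.** Let $H(q)=-\sum_uq(u)\ln q(u)\in[0,L\Lambda]$. For a $K$-valued random vector $V$, Pinsker's inequality on each layer and Cauchy–Schwarz give
$$H(\mathbb EV)-\mathbb EH(V)\ge\frac{\mathbb E\|V-\mathbb EV\|_1^2}{2L}.$$
Put $Y_{T+1,0}=Y_{T,L}$, $H_t=H(Y_{t,0})$ and $D_t=H_t-\mathbb E[H_{t+1}\mid\mathcal G_t]$. Applying the inequality conditionally to the martingale increments gives
$$\gamma_t^2\le2JLD_t,\qquad\|Y_{t,L}-Y_{t,0}\|^2\le2LD_t .\tag{6}$$

**Number of reroutes.** Let $\psi_t=H_t+L\Lambda\in[L\Lambda,2L\Lambda]$. For $\kappa\ge0$,
$$\mathbb E[\psi_{t+1}(1+\kappa I_t)\mid\mathcal G_t]\le\psi_t-\frac{\gamma_t^2}{2JL}+4\kappa L\Lambda\gamma_t\le\psi_t+8\kappa^2JL^3\Lambda^2\le\psi_t(1+8\kappa^2JL^2\Lambda).$$
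With $W=JL^2T\Lambda$, iteration gives $\mathbb E(1+\kappa)^n\le2e^{8\kappa^2W}$. We have $\ln(1+\kappa)\ge\kappa-\kappa^2/2$ and $B/2\le W$. Markov's inequality with $\kappa=B/(18W)$ then yields
$$\Pr(n\ge B)\le2e^{-\kappa B+9\kappa^2W}=2e^{-B^2/(36W)}.\tag{7}$$

**Regret.** If $Z_t=0$, the conditional regret of episode $t$ against $q^*$ is at most $v_t$, because $c_t\in\mathcal C_t$. If $Z_t=1$, it equals
$$\mathbb E_t\langle Y_{t,0}-Y_{t,L},c_t-M_t^0\rangle\le\epsilon_0\sqrt{2LD_t},$$
by the martingale property and (6).

Since $Z_t$ is nondecreasing, telescoping gives $\mathbb E\sum_tZ_tD_t\le L\Lambda\Pr(n\ge B)$. Also $\mathbb E\sum_tZ_t\le T\Pr(n\ge B)$. By Cauchy–Schwarz and $v_t\ge0$, the average regret is at most
$$\mathbb E\sum_tv_t+\epsilon_0L\sqrt{2T\Lambda}\,\Pr(n\ge B).$$
Lemma 5.3, inequality (7) and Lemma 4.1 finish the proof. □

### Proof for Theorem 5.6

Label the routes by vectors $z(i)\in\{-1,1\}^d$, using each vector at least once. A *phase of amplitude $a$* consists of $d$ blocks of $m$ episodes. In block $b$, the costs are $c_t(i)=\frac12+a\xi_tz_b(i)$. The best route of the phase has expected total cost at most $dm/2-a\mu$, where $\mu=d\sqrt{m/2}$.

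For the first bound, use one phase with $a=\epsilon_1$ and $m=\lfloor T/d\rfloor$. Set all predictions and all remaining costs to $1/2$. Any learner pays $1/2$ per episode in expectation, so $R\ge\epsilon_1\mu\ge\epsilon_1\sqrt{dT}/2$.

For the second bound, put $k=\lfloor256B^2/(dT)\rfloor+1$. The assumptions give $kd\le T$. With $m=\lfloor T/(kd)\rfloor\ge T/(2kd)$,
$$k\mu\ge\tfrac12\sqrt{kdT}\ge8B .$$
Let $a_j=\epsilon_02^{j-k}$ for $1\le j\le k$. Environment $j$ runs phases of amplitudes $a_1,\dots,a_j$ and then sets all costs to $1/2$. Its predictions are $M_t^0=1/2$ and $M_t^1=c_t$.

Let $b_i$ be the expected number of reroutes in phase $i$. It is the same in all environments $j\ge i$, and environment $k$ shows that $\sum_ib_i\le B$. The plan is independent of $\xi_t$, so its expected cost is $1/2$. A reroute in phase $i$ saves at most $2a_i$. The best route of phase $j$ has expected cost $1/2$ in each episode outside that phase. Environment $j$ therefore gives
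$$R\ge a_j\mu-2\sum_{i\le j}a_ib_i .$$
Divide by $a_j$ and sum over $j$:
$$\frac{2^k-1}{\epsilon_0}R\ge k\mu-4B\ge\frac{k\mu}2\ge\frac{\sqrt{dT}}4 .$$
Since $k\le1+256B^2/(dT)$, the claim follows. □

### Proof for Proposition 5.7

Let $\delta=10^4/L$. On layer $0$, the learner enters a lane $i\in\{1,2\}$. On layer $1$, it names a target lane $j$. It moves to $j$ with probability $\delta$ and otherwise stays in $i$. The remaining $L-2$ moves follow the lane. Take $\epsilon_0=1/2$ and $\epsilon_l=0$ for $l\ge1$.

**Lower bound.** Give the first two layers zero cost. On later layers, let the two lanes cost $(1\mp\xi_t)/2$. Let $M_t^0=1/2$, with all later predictions exact. The first action and the planned target are independent of $\xi_t$. Changing the target saves at most $\delta(L-2)$ in expectation. Comparing with the better lane gives
$$R\ge(L-2)\big(\tfrac12\sqrt{T/2}-\delta B\big)\ge0.25L\sqrt T .$$

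**Upper bound.** Let $G_t(i)$ be the total cost of lane $i$ from layer $2$ onward. The policy $(i,j)$ has expected cost
$$Q_t(i,j)=c_t(x^0,i)+c_t(i,j)+(1-\delta)G_t(i)+\delta G_t(j).$$
After entering lane $i$, an unrestricted learner can pay $Q_t(i)=\min_jQ_t(i,j)$. Put $\ell_t(i)=Q_t(i)-\min_{i'}Q_t(i')\in[0,L]$ and $\Gamma_i=\sum_t(G_t(i)-\min G_t)$. The formula for $Q_t$ implies
$$\sum_t\ell_t(i)\le\Gamma_i+2T,\qquad\sum_tQ_t(i,j)\ge\sum_tQ_t(i)+\delta\Gamma_j-T .$$

Choose the lane by exponential weights on $\ell_t/L$ with rate $x=50/\sqrt T$. With $\ell^*=\min_i\sum_t\ell_t(i)$, the total loss is at most $(x\ell^*+L\ln2)/(1-e^{-x})$ (Freund & Schapire, 1997). Since $1/(1-e^{-x})\le1+1/x$, the learner's cost exceeds $\min_i\sum_tQ_t(i)$ by at most
$$\Delta=x\ell^*+L(1+1/x).$$

If some $\Gamma_i\le2T/\delta$, then $\ell^*\le4T/\delta$, and the regret is at most $\Delta\le0.04L\sqrt T+L\le0.05L\sqrt T$. Otherwise every fixed policy costs at least $\min_i\sum_tQ_t(i)+T$. As $\Delta\le51L\sqrt T\le T$, the regret is then at most zero. □

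### Proof for Theorem 5.8

**Upper bound.** Fix a finitely supported prior. Let $y_{t,l}$ be the weight that $Y_{t,l}$ puts on route $1$. Draw a uniform $U_t\in[0,1]$ and plan route $1$ exactly when $U_t\le y_{t,0}$. While budget remains, take route $1$ exactly when $U_t\le y_{t,1}$. Afterwards, follow the plan. Define $\mathcal G_t$, $I_t$, $Z_t$ and $n$ as in the proof of Theorem 5.5.

The cost difference between the routes is predicted on layer $l$ to within $2\epsilon_l$. So the conditional regret of episode $t$ is at most $2\epsilon_l\mathbb E_t|y_{t,2}-y_{t,l}|$, with $l=1-Z_t$. After any stopping time, the squared increments of a $[0,1]$-valued martingale have conditional expected sum at most $1/4$. By Cauchy–Schwarz, the average regret is at most
$$\epsilon_1\sqrt T+\epsilon_0\sqrt T\,\Pr(n\ge B).\tag{8}$$

Fix $w\in(0,\pi)$ and $\kappa>0$, and let $\psi(y)=\cos(w(y-\frac12))$. This function is positive and concave on $[0,1]$. For $y,y+z\in[0,1]$, put $r=\psi(y+z)/\psi(y)$. Taylor's formula and concavity give
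$$\psi(y)+\psi'(y)z-\psi(y+z)=w^2z^2\int_0^1(1-s)\psi(y+sz)\,ds\ge w^2z^2\psi(y)\frac{2+r}6 .$$
Therefore
$$\psi(y+z)(1+\kappa|z|)\le\psi'(y)z+\psi(y)\Big[1+\kappa r|z|-w^2z^2\frac{2+r}6\Big].\tag{9}$$

If $|z|\ge6\kappa/w^2$, the bracket is at most $1$. Otherwise, $|\psi'/\psi|\le w\tan(w/2)$ gives $r\le\bar r:=\exp(6\kappa\tan(w/2)/w)$. Maximizing the quadratic in $|z|$ then bounds the bracket by
$$1+\frac{\kappa^2}{2w^2}\cdot\frac{3r^2}{2+r}\le1+\nu,\qquad\nu=\frac{\kappa^2\bar r^2}{2w^2}.$$

Apply (9) with $y=y_{t,0}$ and $z=y_{t,1}-y_{t,0}$, which has conditional mean zero. Given $\mathcal G_t$ and the instance, a reroute has probability at most $|z|$. Jensen's inequality for the step from $y_{t,1}$ to $y_{t+1,0}$ now gives
$$\mathbb E[\psi(y_{t+1,0})(1+\kappa I_t)\mid\mathcal G_t]\le(1+\nu)\psi(y_{t,0}).$$
Since $\cos(w/2)\le\psi\le1$, we obtain
$$\Pr(n\ge B)\le\frac{\exp(T\nu-B\ln(1+\kappa))}{\cos(w/2)} .$$
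Take $\kappa=w^2B/T\to0$, so that $\bar r\to1$. The right side is $\exp(-(w^2/2-o(1))B^2/T)$, independently of the prior and the error bounds. Combine this with (8) and Lemma 4.1, and let $w$ approach $\pi$.

**Lower bound.** Fix $\delta\in(0,1)$. Put $m=\lfloor(1-\delta)T/B\rfloor\to\infty$ and $\beta=\pi/m$. Draw $X_0\in\{1,\dots,m-1\}$, independently of the signs, with $\Pr(X_0=x)$ proportional to $\sin\beta x$. Let $X_t=X_{t-1}+\xi_t$ until the walk reaches $0$ or $m$, where it stops. Define
$$\sigma_t=(\cos\beta)^{T-t}\sin(\beta X_t)\in[0,1].$$
Before absorption,
$$\sigma_t=\sigma_{t-1}\big(1+\xi_t\tan\beta\,\cot(\beta X_{t-1})\big),$$
and afterwards $\sigma_t=0$. Thus $\sigma_t$ is a martingale. Call its mean $\bar\sigma$.

For $0<x<m$, induction gives $\Pr(X_t=x)=(\cos\beta)^t\Pr(X_0=x)$. Over these $x$, we have $\sum\sin^2\beta x=m/2$, $\sum\cos^2\beta x=m/2-1$ and $\sum\sin\beta x\le m$. With $0/0=0$, it follows that
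$$\bar\sigma\ge\tfrac12(\cos\beta)^T,\qquad\mathbb E\frac{(\sigma_t-\sigma_{t-1})^2}{\sigma_{t-1}}\le\bar\sigma\tan^2\beta .\tag{10}$$

Use the instance
$$c_t(1)=\tfrac12-\epsilon_0\sigma_{t-1}\xi_t,\qquad c_t(2)=\tfrac12+\epsilon_0\sigma_{t-1}\xi_t,\qquad M_t^0=\tfrac12,\qquad M_t^1=c_t .$$
Compare the learner with the mixture that puts weight $X_T/m$ on route $1$. Because $X$ is a martingale, $\mathbb E[\sigma_{t-1}\xi_tX_T]=\bar\sigma$. So the mixture has expected cost $\frac12-2\epsilon_0\bar\sigma/m$ in each episode. The plan has expected cost $1/2$, and a reroute saves at most $2\epsilon_0\sigma_{t-1}$. Hence
$$R\ge2\epsilon_0\bar\sigma\,(T/m-A),\qquad A=\frac1{\bar\sigma}\sum_t\mathbb E[\sigma_{t-1}I_t].\tag{11}$$

The indicator $I_t$ does not depend on later signs, and the budget holds on each instance. Therefore
$$\sum_t\mathbb E[\sigma_tI_t]=\mathbb E\Big[\sigma_T\sum_tI_t\Big]\le B\bar\sigma .$$
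By Cauchy–Schwarz and (10),
$$\sum_t\mathbb E[(\sigma_{t-1}-\sigma_t)I_t]\le\bar\sigma\sqrt{AT}\tan\beta .$$
Adding the two gives $A\le B+\sqrt{AT}\tan\beta$, so $\sqrt A\le\sqrt B+\sqrt T\tan\beta$.

Since $\sqrt T\tan\beta=O(B/\sqrt T)=o(\sqrt B)$, we get $A\le(1+o(1))B$. Also $T/m\ge(1+\delta)B$, so eventually $T/m-A\ge\sqrt T$. Now (10) and (11) give
$$R\ge\epsilon_0\sqrt T(\cos\beta)^T=\epsilon_0\sqrt T\exp\Big(-\frac{(1+o(1))\pi^2B^2}{2(1-\delta)^2T}\Big).$$
Let $\delta$ tend to zero. □

### Proof for Corollary 5.9

Fix $\delta\in(0,1)$. For (a), take $B=(1\pm\delta)(\sqrt2/\pi)\sqrt{T\ln\rho}$, rounded to an integer. Theorem 5.8 applies, and its exponential terms equal
$$\epsilon_1\sqrt T\,\rho^{\,1-(1\pm\delta)^2+o(1)} .$$
With the plus sign, the regret is at most $(1+o(1))\epsilon_1\sqrt T$. This is eventually below (1), since $\sqrt{2\ln2}>1$. With the minus sign, the lower bound eventually exceeds (1). The claim follows because $\mathbf R_T(B)$ is nonincreasing in $B$.

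For (b), take $B=(1\pm\delta)\sqrt{T\ln T}/\pi$, again rounded. Then $\mathbf R_T(B)=T^{(1-(1\pm\delta)^2)/2+o(1)}$, which tends to $0$ with the plus sign and to $\infty$ with the minus sign. □

### Proof for Proposition 5.10

For $t\ge2$, DOOMD takes route $i$ with probability proportional to $e^{-\eta(C_{t-1}(i)+M_t^1(i))}$. Give both routes cost $1/2$ in episode $1$. In each even episode, use costs $\frac12\mp\epsilon_0\xi_t$, and swap them in the next episode. Let $M_t^0=1/2$ and $M_t^1=c_t$.

The cumulative costs are equal before each even episode, so DOOMD then takes route $1$ with probability $\frac12(1+\xi_t\tanh(\eta\epsilon_0))$. The plan is independent of $\xi_t$. Averaged over $\xi_t$, the plan and the action therefore differ with probability at least $\frac12\tanh(\eta\epsilon_0)$. Summing over the even episodes gives the bound on average over the signs, and hence for some choice of them. □
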